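# THE COMPLEXITY OF OPTIMAL PARAMETER SELECTION FOR MANN'S FIXED POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ steps of Mann's algorithm, with parameters in $[0,1]$, for a nonexpansive mapping of an infinite-dimensional Hilbert space, started within distance one of a fixed point. The constant parameter $1/2$ gives a residual of at most $2/\sqrt{N+1}$. We prove that coming within $c/\sqrt N$ of the optimal residual, for a small absolute constant $c$, requires exponentially many exact line searches in the worst case. This holds even when the optimal parameters reach a fixed point exactly. The same accuracy is NP-hard for explicitly given piecewise affine mappings, and multiplicative approximation of the optimal residual is NP-hard for linear contractions.

*Key words and phrases*: Nonexpansive mapping, Mann's fixed point algorithm, Line search, Lower bound, Variational inequality.

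## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The solutions $x^*\in K$ of the variational inequality problem (VIP)

$$\langle f(x^*),x-x^*\rangle\ge0,\quad x\in K,\tag{1.1}$$

are the fixed points of $T=P_K(I-\lambda f)$, where $\lambda>0$. When $T$ is nonexpansive, a standard way to approximate them is Mann's algorithm [9],

$$x_{k+1}=x_k-\alpha_k(x_k-Tx_k),\quad \alpha_k\in[0,1].\tag{1.2}$$

Xu [13] treats (1.2) as a line search method and asks for an optimal selection of the parameters. As a partial answer, he proves weak convergence when $\alpha_k$ minimizes one of two potentials of Magnanti and Perakis [8]. We study how close any rule can come to the optimal selection.

No criterion of optimality is fixed in [13]. We use the residual after $N$ steps:

$$r_N(\alpha)=\|x_N-Tx_N\|,\qquad r_N^*=\min_{\alpha\in[0,1]^N}r_N(\alpha).$$

An *instance* is a nonexpansive mapping $T:H\to H$ together with a point $x_0$ such that $\operatorname{dist}(x_0,\operatorname{Fix}(T))\le1$. It is *$m$-solvable* if $r_m^*=0$.

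The constant parameter $1/2$ gives $r_N\le r_N^*+\varepsilon$ whenever $\varepsilon\ge2/\sqrt{N+1}$. Our main result, Theorem 3.4, says that for $\dim H=\infty$, $N\ge3$ and $\varepsilon\le c/\sqrt N$, this guarantee costs at least $(c/(\varepsilon\sqrt N))^{N-2}$ exact line searches, even on $N$-solvable instances. Thus no potential, randomization or subexponential look-ahead improves the guarantee of the constant parameter by more than a constant factor.

Extra steps do not remove the difficulty. With polynomially many line searches, the exponent in $N^{-1/2}$ cannot be improved even on instances solvable in $O(\log N)$ steps (Theorem 3.5), and even for firmly nonexpansive mappings (Theorem 5.1). Section 4 gives NP-hardness results for mappings that are completely known.

The closest earlier lower bounds are those of Gu and Yang [6] in Hilbert spaces, and of Bravo and Cominetti [2] and Contreras and Cominetti [3] in normed spaces. They concern the worst-case residual, and do not compare a selection with the best selection for the same mapping. Optimal constant parameters are known for some special linear mappings; see [1]. Finding a *point* with residual $\varepsilon$ takes only $O(1/\varepsilon)$ evaluations of $T$ [7], which is optimal for deterministic methods [11]. Selecting the parameters is therefore exponentially harder than solving the fixed point problem to the same accuracy.

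We borrow the slow planar rotation from [6], and the device of hiding a small ball from the classical lower bounds for Lipschitz optimization [10]. The new ingredient is a nonexpansive mapping whose Mann sequences record their own parameters and then evaluate a prescribed Lipschitz function of the record.

## 2. Some Properties of Mann Sequences and Selection Rules

Except in Section 4, $H$ is infinite-dimensional. Our examples are defined on finite-dimensional subspaces and extended by composition with the orthogonal projection.

A *rule with $Q$ queries* knows $N$ and $x_0$. It adaptively names at most $Q$ lines in $H$ and receives the restriction of $T$ to each entire line. It then outputs $\alpha\in[0,1]^N$. Randomization and unlimited computation are allowed. An evaluation of $T$ or an exact line search costs one query, so the rules (3.4) and (3.6) of [13] use at most $N+1$ queries.

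**Proposition 2.1.** *For every instance the following hold.*

(i) *The parameters $\alpha_k=1/2$ give $r_N\le2/\sqrt{N+1}$.*

(ii) *For $0<\varepsilon\le1$, a grid search with at most $2(4\sqrt N/\varepsilon)^N$ evaluations finds $\beta$ with $r_N(\beta)\le r_N^*+\varepsilon$.*

*Proof.* (i) This is well known. By [13, Proposition 2.1 and Lemma 2.2], the residuals are nonincreasing, and

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac14\|x_k-Tx_k\|^2$$

for $x^*\in\operatorname{Fix}(T)$. Sum over $0\le k\le N$.

(ii) Let $q=\lceil2\sqrt N/\varepsilon\rceil$ and let $\alpha$ be optimal. Round each $\alpha_k$ independently to a neighbouring multiple $\beta_k$ of $1/q$, with mean $\alpha_k$. The variance is at most $1/(4q^2)$. The resulting Mann sequence $\{\tilde x_k\}$ has residuals at most $2$. Since $(1-\alpha_k)I+\alpha_kT$ is nonexpansive,

$$\mathbb E\|\tilde x_{k+1}-x_{k+1}\|^2\le\mathbb E\|\tilde x_k-x_k\|^2+q^{-2}.$$

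As $I-T$ is $2$-Lipschitz, some $\beta$ has $r_N(\beta)\le r_N^*+2\sqrt N/q$. Trying all grid sequences takes at most $2(q+1)^N$ evaluations. ∎

We write $t_+=\max(t,0)$, and $\Delta$ for the difference between the values of a quantity at two points. If $u$ is the maximum or the minimum of $a$ and $b$, then

$$|\Delta u|^2\le\max(|\Delta a|^2,|\Delta b|^2)\le|\Delta a|^2+|\Delta b|^2.\tag{2.1}$$

Let $\Pi_\rho$ be the projection of $\mathbb R^d$ onto $[-\rho_+,\rho_+]^d$. By (2.1),

$$\|\Delta(\Pi_\rho u)\|^2\le\|\Delta u\|^2+d\,|\Delta\rho|^2.\tag{2.2}$$

The projection of $y\in\mathbb R^n$ onto $[0,1]^n$ is denoted by $\bar y$. A Lipschitz bound valid on each of finitely many parallel closed slabs covering the space is valid globally, as one sees by subdividing segments.

Given $N$, put $l=\lceil2\sqrt N\rceil$. Let $R$ be the planar rotation through the angle $\theta$ with $\cos\theta=(l^2-1)/(l^2+1)$ and $\sin\theta=2l/(l^2+1)$. Since $4N\le l^2+1\le10N$,

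$$\cos^N\theta\ge\frac12,\qquad\|z-Rz\|\ge\frac{2\|z\|}{\sqrt{10N}}.\tag{2.3}$$

**Lemma 2.2.** *For $z\in\mathbb R^2$, $\rho\ge0$ and $\alpha\in[0,1]$,*

$$\|(1-\alpha)z+\alpha\Pi_\rho Rz\|\ge(1-\alpha)\|z\|\cos\theta+\alpha\min(\rho,\|z\|),\tag{2.4}$$

$$\|z-\Pi_\rho Rz\|\ge\frac{\|z\|}{4\sqrt N}.\tag{2.5}$$

*Proof.* Assume $z\ne0$, and put $e=Rz/\|z\|$, $p=\Pi_\rho Rz$ and $d=Rz-p$. The projection is monotone and fixes $te$ for $0\le t\le\rho$. Hence $\langle p,e\rangle\ge\min(\rho,\|z\|)$, and taking the inner product with $e$ gives (2.4).

Next, $\langle d,p\rangle=\rho\|d\|_1\ge\|p\|\|d\|/\sqrt2$. Therefore $\|z\|=\|p+d\|\ge\|p\|+\|d\|/\sqrt2$, so $\|d\|\le\sqrt2\|z-p\|$. It follows that $\|z-Rz\|\le(1+\sqrt2)\|z-p\|$, and (2.3) gives (2.5). ∎

## 3. Lower Bounds for Selection Rules

Let $n\ge2$ and let $\varphi:[0,1]^n\to[0,\sqrt n/2]$ be $\frac12$-Lipschitz. Write

$$x=(y,g,z,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^2\times\mathbb R,$$

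with the convention $y_0=0$, and put $\Lambda(t)=(1-|t-1|)_+$. Define $T_\varphi x=(y',g',z',w')$ by

$$\begin{aligned}
y_j'&=\max\{\min(\Lambda(y_j),\,1-g/n),\ (y_{j-1}-2)_+\},\quad1\le j\le n,\\
g'&=(y_n-2)_+,\\
z'&=\Pi_\rho Rz,\qquad\rho=\max\{\min(n,\,2n-g/2),\ \varphi(\bar y)\},\\
w'&=\min\{(g-n)_+/2,\ \varphi(\bar y)\}.
\end{aligned}\tag{3.1}$$

The initial point is $x_0=(7ne_1,0,(n,0),0)$, and we write $x_k=(y^k,g^k,z^k,w^k)$.

In the intended run, a large entry travels along $y$. Each parameter slightly below $1$ leaves a small entry behind, which then stays fixed. When the large entry arrives at $g$, the mapping applies $\varphi$ to these small entries.

**Lemma 3.1.** *$T_\varphi$ is nonexpansive and $T_\varphi0=0$.*

*Proof.* The second assertion is immediate. The functions $\Lambda(t)$ and $\bar t$ are $1$-Lipschitz and constant for $t\ge2$, while $(t-2)_+$ is constant for $t\le2$. Hence

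$$\max(|\Delta\Lambda(t)|,|\Delta\bar t|)+|\Delta(t-2)_+|\le|\Delta t|.\tag{3.2}$$

On $\{g\le n\}$ we have $\rho=n$ and $w'=0$. By (2.1) and (3.2),

$$\|\Delta T_\varphi x\|^2\le\|\Delta y\|^2+n|\Delta g/n|^2+\|\Delta z\|^2\le\|\Delta x\|^2.$$

On $\{g\ge n\}$ we have $y_j'=(y_{j-1}-2)_+$, and both $|\Delta\rho|^2$ and $|\Delta w'|^2$ are at most $\frac14(|\Delta g|^2+\|\Delta\bar y\|^2)$. By (2.2) and (3.2),

$$\|\Delta T_\varphi x\|^2\le\sum_{j=1}^n|\Delta(y_j-2)_+|^2+\|\Delta z\|^2+\tfrac34\big(|\Delta g|^2+\|\Delta\bar y\|^2\big)\le\|\Delta x\|^2.\quad∎$$

**Lemma 3.2.** *Consider the Mann sequences of $T_\varphi$ from $x_0$, and let $\mu>0$.*

(i) *If $\varphi$ has a zero, then some parameters give $x_{n+1}=0$.*

(ii) *If $\varphi\ge\mu$, then $r_N^*\ge\mu/(8\sqrt N)$.*

(iii) *If $\varphi\ge\mu$ and $N=n+1$, then $r_N^*\ge\mu/12$.*

*Proof.* (i) Let $\varphi(s)=0$. We arrange that, for $0\le k\le n$,

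$$(y^k,g^k)=(s_1,\dots,s_k,m_k,0,\dots,0)\in\mathbb R^{n+1},\qquad m_k\ge7n-3k.$$

This holds for $k=0$. If it holds for some $k<n$, the first $n+1$ coordinates of $T_\varphi x_k$ are $(s_1,\dots,s_k,0,m_k-2,0,\dots,0)$. The parameter $\alpha_k=1-s_{k+1}/m_k$ gives the required form, with $m_{k+1}=\alpha_k(m_k-2)\ge m_k-3$. Finally $y^n=s$ and $g^n\ge4n$, so $T_\varphi x_n=0$. Take $\alpha_n=1$.

(ii) We always have $\rho\ge\mu$, and $\|z^0\|\ge\mu$. By (2.4), $\|z^k\|\ge\mu\cos^k\theta$ for any parameters. Apply (2.3) and (2.5).

(iii) Take any parameters. By induction, $(y^k,g^k)$ is nonnegative and its coordinates beyond the $(k+1)$st vanish. Thus $g^k=0$ for $k<n$. Consequently $w^n=0$ and, by (2.4), $\|z^n\|\ge n\cos^n\theta$. There are two cases.

*Case 1: $g^n\le2n$ or $\alpha_n\le1/2$.* In the first event $\rho=n$ at $x_n$. In either event (2.4) gives $\|z^N\|\ge n/4$. Since $\mu\le\sqrt n/2$, (2.5) yields

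$$r_N\ge\frac n{16\sqrt N}\ge\frac\mu{12}.$$

*Case 2: $g^n>2n$ and $\alpha_n>1/2$.* Then $w^N=\alpha_n\varphi(\overline{y^n})\ge\mu/2$. If $g^N\le n$, the last coordinate of $T_\varphi x_N$ is zero, so $r_N\ge\mu/2$. If $g^N>n$, the first $n+1$ coordinates of $x_N-T_\varphi x_N$ have sum

$$g^N+\sum_{j=1}^n\big(y_j^N-(y_j^N-2)_+\big)>n,$$

so $r_N\ge n/\sqrt N\ge\mu/12$. ∎

Since $\|x_0\|<8n$, the mapping $x\mapsto T_\varphi(8nx)/(8n)$ and the point $x_0/(8n)$ form an instance. We call it the *normalized instance*. Its residuals are those above divided by $8n$.

**Lemma 3.3.** *Let $q\ge1$ and $\mu=\sqrt n/(25q)$, and assume*

$$q^{n-1}\ge28\sqrt n\,(Q+N).\tag{3.3}$$

*Let $L:H\to\mathbb R^n$ be linear. Suppose that $U$ and $U_s$, $s\in[0,1]^n$, are instances with a common initial point, and that $U_sx=Ux$ whenever $\|\overline{Lx}-s\|\ge2\mu$. Then for every rule with $Q$ queries there is an $s$ such that, with probability at least $1/2$, the residual of the rule on $U_s$ is at least the optimal residual $r_N^*$ of $U$.*

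*Proof.* Choose a maximal set $\Sigma\subset[0,1]^n$ with mutual distances at least $6\mu$. The balls of radius $6\mu$ about its points cover the cube, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $|\Sigma|\ge q^n$.

The open balls of radius $2\mu$ about the points of $\Sigma$ are at mutual distance at least $2\mu$. The image of a line under $x\mapsto\overline{Lx}$ has monotone coordinates in $[0,1]$, so its length is at most $n$. It therefore meets at most $1+n/(2\mu)\le14q\sqrt n$ of these balls.

Fix the random choices of the rule and run it on $U$. The images of the queried lines and of the resulting iterates $x_0,\dots,x_N$ meet at most

$$14q\sqrt n\,Q+N+1\le14q\sqrt n\,(Q+N)\le|\Sigma|/2$$

balls. If the ball about $s$ is not met, then the answers, the output, the iterates and the residual are the same for $U_s$ as for $U$. Averaging over the random choices and over $s\in\Sigma$ proves the lemma. ∎

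We apply the lemma to the normalized instances of

$$\varphi\equiv\mu\qquad\text{and}\qquad\varphi_s(u)=\min\{\mu,\|u-s\|/2\}.\tag{3.4}$$

Let $Q(N,\varepsilon)$ be the least $Q$ for which some rule with $Q$ queries achieves $r_N\le r_N^*+\varepsilon$ with probability greater than $1/2$ on every instance. From now on $c=10^{-6}$; we have not tried to optimize this value.

**Theorem 3.4.** *Let $N\ge3$. If $\varepsilon\ge2/\sqrt{N+1}$, then $Q(N,\varepsilon)=0$. If $0<\varepsilon\le c/\sqrt N$, then*

$$\left(\frac c{\varepsilon\sqrt N}\right)^{N-2}\le Q(N,\varepsilon)\le2\left(\frac{4\sqrt N}\varepsilon\right)^N.\tag{3.5}$$

*The lower bound holds even if success is required only on $N$-solvable instances.*

*Proof.* By Proposition 2.1, only the lower bound remains. Put $A=c/(\varepsilon\sqrt N)\ge1$, $n=N-1$ and $q=400A$. If $Q\le A^{N-2}$, then

$$28\sqrt n\,(Q+N)\le28\sqrt N(N+1)A^{N-2}\le q^{N-2},$$

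which is (3.3). By Lemmas 3.2 and 3.3, every rule with $Q$ queries has an $N$-solvable instance on which, with probability at least $1/2$,

$$r_N\ge\frac\mu{96n}=\frac1{2400\,q\sqrt n}>\varepsilon.\quad∎$$

So the cost jumps from zero to at least $2^{N-2}$ when $\varepsilon$ decreases by a constant factor. For fixed $\delta>0$, large $N$ and $\varepsilon\le N^{-1/2-\delta}$, (3.5) gives $\log Q(N,\varepsilon)=\Theta_\delta(N\log(1/\varepsilon))$, so grid search is optimal up to a constant factor in the exponent. The two bases in (3.5) differ by a factor of order $N$, and we do not close this gap.

In Theorem 3.4 the optimal selection may use all $N$ steps. The next result applies when the rule has far more steps than are needed.

**Theorem 3.5.** *Let $N\ge1$ and $n=\lceil2\log_2(Q+N)\rceil+12$. For every rule with $Q$ queries there is an $(n+1)$-solvable instance on which, with probability at least $1/2$,*

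$$r_N\ge\frac c{\sqrt{nN}}.$$

*Proof.* We have $2^{n/2}\ge64(Q+N)$ and $2^{n/2}\ge\sqrt n$. Thus (3.3) holds with $q=2$, and $\mu=\sqrt n/50$. Lemmas 3.2(i), 3.2(ii) and 3.3 give the assertion, with the bound $\mu/(64n\sqrt N)=1/(3200\sqrt{nN})$. ∎

## 4. Explicitly Given Mappings

We now let the input be a complete description of an instance in a Euclidean space, together with $N$ in unary. A piecewise affine mapping is described by a circuit of rational affine operations, maxima and minima.

We use the following form of the PCP theorem [4, Proposition 2.1.2]. Consider 3CNF formulas with $n$ variables and $5n/3$ clauses, each variable occurring in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

**Theorem 4.1.** *There is $c_1>0$ such that, for piecewise affine instances, it is NP-hard to distinguish $r_N^*=0$ from $r_N^*\ge c_1/\sqrt N$.*

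*Proof.* For $u\in[0,1]^n$, give the $j$th variable the value $u_j$ and its negation the value $1-u_j$. For a clause $C$, let $\ell_C(u)$ be one minus the largest value of its literals. Put

$$\varphi(u)=\frac1{10\lceil\sqrt n\rceil}\sum_C\ell_C(u).$$

The sum changes by at most $5\|\Delta u\|_1\le5\sqrt n\|\Delta u\|$, so $\varphi$ is $\frac12$-Lipschitz. Also $0\le\varphi\le\sqrt n/6$.

A satisfying assignment is a zero of $\varphi$. In the other case, rounding any $u$ gives an assignment that violates at least $5\varepsilon_0n/3$ clauses, and each of these has $\ell_C(u)\ge1/2$. Thus $\varphi\ge\varepsilon_0\sqrt n/24$.

With $N=n+1$, the normalized instance is a rational circuit computable in polynomial time. Lemma 3.2(i) and (iii) give the result with $c_1=\varepsilon_0/2304$. ∎

By Proposition 2.1(i), this gap is the largest possible up to a constant.

For a linear $T$ and unrestricted complex parameters, minimizing the residual is the least squares problem solved by GMRES [12]. With Mann's parameters the linear case is hard. The next result concerns relative accuracy only, and the residuals in its proof are very small. Building a matrix from prescribed Krylov vectors is a device familiar from [5].

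**Theorem 4.2.** *For every fixed positive integer $k$, it is NP-hard to approximate $r_N^*$ within a factor $2^{N^k}$, even when $T$ is a rational matrix with $\|T\|\le1/2$.*

*Proof.* Take a formula with three literals per clause. Number its variables and clauses together as $1,\dots,m$. Let $\sigma_{ij}=\pm1$ be the sign of variable $j$ in clause $i$; sums involving $\sigma_{ij}$ run over the three literals of the clause. Put

$$N=2m,\qquad D=1120N^2+(m+2)^N,\qquad\eta=\frac{2^{-N^k}}{100D},\qquad K_i=\prod_{j\ne i}(j-i)^2.$$

For $p(x)=\sum_{j=0}^Np_jx^j$, define linear functionals $A_i,B_i,C_i$ of $p$ by

$$p(-i+\eta t)=K_i\eta^2\big(C_i+B_it+A_it^2+O(t^3)\big).$$

Let $\mathcal Ap$ be the vector with the following entries:

- $A_i-p_N$, for every $i$;
- $C_i-2p_N$, for every variable $i$;
- $B_i$ and $C_i+4p_N+\sum_j\sigma_{ij}B_j$, for every clause $i$.

Set $Jp=(\mathcal Ap,\eta p_0,\dots,\eta p_N)$.

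*Step 1. If the formula is unsatisfiable, every real-rooted $p$ of degree $N$ satisfies $\|\mathcal Ap\|\ge|p_N|/10$.*

Suppose that $p_N=1$ and all entries of $\mathcal Ap$ have modulus below $1/10$. Laguerre's inequality $(p')^2\ge pp''$, which follows from $(p'/p)'\le0$, gives $B_i^2\ge2A_iC_i$. Thus $|B_j|>1.8$ for each variable $j$. Declare $j$ true when $B_j>0$. Some clause $i$ is violated, and for it $\sum_j\sigma_{ij}B_j<-5.4$. Hence $C_i>1.3$ and $B_i^2>2$, contradicting $|B_i|<1/10$.

*Step 2. If the formula is satisfiable, some monic $p$ of degree $N$ with negative real roots satisfies $\|Jp\|\le D\eta$.*

Fix a satisfying assignment. For a variable $j$, put $\gamma_j=2$, and put $\beta_j=3$ if it is true and $\beta_j=-3$ otherwise. For a clause $i$, put

$$\beta_i=0,\qquad\gamma_i=-4-\sum_j\sigma_{ij}\beta_j\in\{-1,-7,-13\}.$$

Each $u_i(t)=t^2+\beta_it+\gamma_i$ has two real roots in $[-4,4]$. Therefore

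$$p(x)=\prod_{i=1}^m\eta^2u_i\big((x+i)/\eta\big)$$

is monic, with all roots in $(-m-1,0)$. Its coefficients are positive and have sum at most $(m+2)^N$.

We have $p(-i+\eta t)=K_i\eta^2u_i(t)G_i(t)$, where $G_i$ is a product of $N-2$ factors $1+\eta(t-r)/(j-i)$ with $|r|\le4$. In the submultiplicative $\ell_1$-norm of coefficients,

$$\|u_i\|_1\le14,\qquad\|G_i-1\|_1\le(1+5\eta)^N-1\le10N\eta.$$

Thus $A_i,B_i,C_i$ differ from $1,\beta_i,\gamma_i$ by at most $140N\eta$. The vector $\mathcal Ap$ has at most $2N$ entries, each of modulus at most $560N\eta$. This proves Step 2.

*Step 3. The instance.*

Let $J^-$ be the left inverse of $J$ that reads the last $N+1$ coordinates. Let $X$ be multiplication by $x$ modulo $x^{N+1}$, and put $M=JXJ^-$. Choose a rational $\delta>0$ of polynomial bit length such that $\delta\le\eta/N$ and $\delta\sum_{i,j}|M_{ij}|\le1/2$. Set $T=\delta M$ and $x_0=J1$. These data are computable in polynomial time. Rescaling $x_0$ into the unit ball does not affect ratios of residuals.

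For any parameters,

$$x_N=J\pi,\qquad\pi(x)=\prod_{j=0}^{N-1}(1-\alpha_j+\alpha_j\delta x),\qquad\tfrac12\|J\pi\|\le r_N\le\tfrac32\|J\pi\|.$$

If the formula is satisfiable, take $\alpha_j=1/(1+a_j\delta)$, where the $-a_j$ are the roots of the polynomial in Step 2. Then $\pi=p/p(1/\delta)$ and $p(1/\delta)\ge\delta^{-N}$, so $r_N^*\le\frac32D\eta\delta^N$.

Suppose it is unsatisfiable. Every $\pi$ is real-rooted and satisfies $\sum_j\pi_j\delta^{-j}=1$. If $\pi_N\ge\delta^N/2$, Step 1 gives $\|J\pi\|\ge\delta^N/20$. Otherwise some $j<N$ has $\pi_j\ge\delta^{N-1}/(2N)$, and $\|J\pi\|\ge\eta\pi_j\ge\delta^N/2$. Hence $r_N^*\ge\delta^N/40$.

The ratio of the two bounds is $1/(60D\eta)>2^{N^k}$. ∎

## 5. An Application to VIP

Recall that $f$ is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle\Delta f,\Delta x\rangle\ge\nu\|\Delta f\|^2$. Theorem 4.1 of [13] applies the potential rules to such $f$ with $0<\lambda<2\nu$. The mapping $T$ is then averaged, so Section 3 does not apply directly. A second construction covers the range $\nu\le\lambda<2\nu$.

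**Theorem 5.1.** *Let $K=H$, $\nu\le\lambda<2\nu$, $N\ge1$ and $n=\lceil2\log_2(Q+N)\rceil+12$. For every rule with $Q$ queries there is a $(2n+3)$-solvable instance $T=I-\lambda f$, with $T$ firmly nonexpansive and $f$ $\nu$-ism, on which, with probability at least $1/2$,*

$$r_N\ge\frac c{n\sqrt N}.$$

*Proof.* We construct a nonexpansive $S$ and take $T=(I+S)/2$. Then $f=(I-T)/\lambda$ is $\lambda$-ism, hence $\nu$-ism. A Mann step for $T$ is $x\mapsto x+\beta(Sx-x)$ with $0\le\beta\le1/2$.

Put $\mu=\sqrt n/50$, $\kappa=n^{-1/2}$ and $\zeta=1/3600$. Let $\varphi$ be one of the functions (3.4). For $(p,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^2$, set

$$\begin{aligned}
\sigma(p)&=\min\{(1-1/n)p+9,\ n+8,\ 2n+12-p\},\\
h_j(p)&=\kappa\,(\min\{p-j+1,\ j-p\})_+,\quad1\le j\le n,\\
\psi&=2\zeta\max\big\{\varphi(\overline{36y/\kappa})/\mu,\ \min(1,|p-n-2|)\big\}-\zeta.
\end{aligned}$$

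The function $\psi$ is $\frac12$-Lipschitz in $(p,y)$, and equals $\zeta$ when $|p-n-2|\ge1$. Let $b=b(p)$ equal $\kappa$ on $(-\infty,n]$, zero on $[n+1,n+3]$ and $-\kappa$ on $[n+4,\infty)$, with affine interpolation in between. Writing $\vee$ for the coordinatewise maximum, define

$$S(p,y,z)=\big(\sigma(p),\ \ \Pi_b(y\vee h(p))-\Pi_{-b}y,\ \ \Pi_\psi Rz-\Pi_{-\psi}z\big).$$

Take $x_0=(0,0,(\zeta,0))$.

*Nonexpansiveness.* We check each slab, using (2.1) and (2.2).

- On $p\le n$, both $b$ and $\psi$ are constant and $h$ is $\kappa$-Lipschitz. It suffices that $(1-1/n)^2+\kappa^2\le1$.
- On $n\le p\le n+1$ and on $n+3\le p\le n+4$, the functions $\sigma,h,\psi$ are constant and $b$ has one sign. It suffices that $n|\Delta b|^2=|\Delta p|^2$.
- On $n+1\le p\le n+3$, the first two components of $S$ are constant. Applying (2.2) on $\psi\ge0$ and on $\psi\le0$ bounds the squared change of the third by $\|\Delta z\|^2+2|\Delta\psi|^2\le\|\Delta x\|^2$.
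- On $p\ge n+4$, we have $S(p,y,z)=(2n+12-p,-\Pi_\kappa y,\Pi_\zeta Rz)$.

The point $(n+6,0,0)$ is fixed and lies within distance $2n$ of $x_0$.

*Solvability for $\varphi=\varphi_s$.* Every Mann sequence has $\|z\|\le\zeta$. On $[0,n]$ we have $\sigma(p)-p=9-p/n\in[8,9]$.

Suppose that $p=j-1$ with $1\le j\le n$, that $y\in[0,\kappa]^n$, and that $y_j=0$. For $t\in[0,1/2]$, one step moves $p$ to $j-t$ and leaves $y$ unchanged. A second step moves $p$ to $j$ and changes $y$ only by setting

$$y_j=\frac{\kappa t^2}{9-(j-t)/n}.$$

By continuity, every value in $[0,\kappa/36]$ is attainable. After $2n$ steps we can therefore have $p=n$ and $y=\kappa s/36$.

A step with $\beta=1/4$ moves $p$ to $n+2$ and preserves $y$. There $\psi=-\zeta$, so $Sx=(n+8,0,-z)$. Two steps with $\beta=1/2$ lead to $(n+5,y/2,0)$ and then to $(n+6,0,0)$.

*The lower bound.* If $\varphi\equiv\mu$, then $\psi\equiv\zeta$. By (2.3) and Lemma 2.2, all parameters give $\|z^N\|\ge\zeta/2$ and

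$$r_N=\tfrac12\|x_N-Sx_N\|\ge\frac\zeta{16\sqrt N}.$$

Rescale by $2n$ to obtain instances. Lemma 3.3 applies with $q=2$, as in Theorem 3.5, and gives the bound $\zeta/(32n\sqrt N)\ge c/(n\sqrt N)$. ∎

In particular, each potential rule of [13] has a VIP that suitable parameters solve exactly in $O(\log N)$ steps, but on which the rule's residual after $N$ steps is at least a constant times $1/(\sqrt N\log N)$. The same is true of every rule that uses polynomially many line searches.

## References

1. F. J. Aragón-Artacho and C. López-Pastor, On the optimal relaxation parameter of graph-based splitting methods for subspaces, arXiv:2604.04206 (2026).
2. M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.*, **227** (2018), 163-188.
3. J. P. Contreras and R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, *Math. Program.*, **199** (2023), 343-374.
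4. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM*, **45** (1998), 634-652.
5. A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.*, **17** (1996), 465-469.
6. G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, *SIAM J. Optim.*, **30** (2020), 1905-1921.
7. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405-418.
8. T. L. Magnanti and G. Perakis, Solving variational inequality and fixed point problems by line searches and potential optimization, *Math. Program.*, **101** (2004), 435-461.
9. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506-510.
10. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
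11. J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning*, 2022.
12. Y. Saad and M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.*, **7** (1986), 856-869.
13. H. K. Xu, The parameter selection problem for Mann's fixed point algorithm, *Taiwanese J. Math.*, **12** (2008), 1911-1920.
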